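# The Lifetime of the Non-linear Ensemble Adjustment Filter under Unstable Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-linear ensemble adjustment filter (NLEAF) of Lei and Bickel was designed to be as stable as the ensemble Kalman filter while using importance sampling to remove its bias. We show that this stability has a time limit in every completely observed Gaussian linear model with non-degenerate noise and an unstable mode. With any finite number $n$ of particles, the first and second order filters diverge exponentially, almost surely.

Started from the stationary forecast distribution, the first order filter follows the Kalman filter for $n^{1-o(1)}$ steps and is permanently lost within $n^{\gamma+o(1)}$ steps, for an explicit $\gamma$. For a scalar model with coefficient $a$ and Kalman gain $K$, we have $\gamma=(|a|+1)/((|a|-1)K)$, and we prove that this exponent is exact when $K\ge0.99$. On a ring of $p$ sites with translation invariant, finite range dynamics and spatially white noise, the first order filter with bounded localization windows diverges from the second step on, with high probability, unless $n$ is at least a power of $p$.

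## 1 Introduction

A completely observed Gaussian linear state space model is given by

$$X_{t+1}=AX_t+w_t,\qquad Y_t=X_t+v_t,\qquad X_t\in\mathbb R^p, \tag{1}$$

where $w_t\sim N(0,Q)$ and $v_t\sim N(0,R)$ are independent and $Q,R$ are positive definite. We call it *unstable* if $A$ has an eigenvalue of modulus greater than one. This is the simplest description of error growth in a chaotic system. Tracking the signal is easy, since even the estimate $Y_t$ has bounded mean squared error.

Lei and Bickel [9] proposed the NLEAF as a compromise between the ensemble Kalman filter (EnKF) and the particle filter (PF). It moves each particle, as the EnKF does, by an amount computed through importance sampling. They proved that one step of the first order filter is consistent in Gaussian linear models, and they reported good results over 2000 cycles on chaotic systems. Their aim was to keep the stability of the Kalman update in large systems. We ask how far the one step guarantee can be extended in time and in dimension.

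For the EnKF much is known. Del Moral and Horton [4, Theorem 3.7] show that in scalar models, stable or not, any given moment of its error is bounded uniformly in time once the ensemble exceeds a fixed size. Time-uniform results with localization appear in [2]. Non-linear dynamics can make the EnKF diverge [8]. For a class of non-linear transport filters, [7] proves convergence to a mean field limit over a fixed horizon.

For the PF, the weights collapse in high dimension [1], while localization gives dimension-free local errors under strong mixing [12]. Closest to our question is Gerber [6]. In a scalar model with all observations equal to zero, he shows that the PF makes large errors infinitely often, and that order $\log T$ particles are necessary and sufficient to avoid them up to time $T$. Del Moral and Gerber [3] extend the sufficiency to a wide class of models, under a compatibility condition on the observations. We know of no published long time analysis of the NLEAF.

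We find that in unstable models the NLEAF fails permanently, and that for the first order filter the failure comes after a time polynomial in $n$. Its correction lies in the convex hull of the centered ensemble, and so acts as a bounded control. That bounded feedback cannot stabilize an unstable system against unbounded noise is familiar in control theory; see for example [11]. The main work here is to describe the interacting ensemble, including its extreme members, over polynomially long times. We use a coupling with independent particles, as in [7, 10], and an exit time argument in the spirit of [5].

Section 2 describes the filters. Section 3 gives the results in fixed dimension, and Section 4 treats localization. The proofs are in Appendix A.

## 2 Background of the ensemble adjustment filter

### 2.1 The Kalman filter

Let $P$ be the positive definite solution of $P=A(I-K)PA^T+Q$, where $S=P+R$ and $K=PS^{-1}$. Throughout, $X_1\sim N(0,P)$ and the observations are generated by (1). The filtered mean satisfies

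$$\mu_t=A\mu_{t-1}+K\nu_t,\qquad \nu_t=Y_t-A\mu_{t-1},\qquad\mu_0=0,$$

and the innovations $\nu_t$ are i.i.d. $N(0,S)$. For a positive definite matrix $\Sigma$ we write $|x|_\Sigma^2=x^T\Sigma^{-1}x$. We put $L=\sqrt{2\log n}$.

### 2.2 The NLEAF [9]

The initial ensemble is an i.i.d. sample from $N(0,P)$. All sampling is independent of the signal and the observations.

**The first order NLEAF**

1. Given the forecast ensemble $x_t^1,\dots,x_t^n$, let $\hat m_1(y)$ be its mean under weights proportional to $\exp(-|y-x_t^i|_R^2/2)$.
2. Report $\hat\mu_t=\hat m_1(Y_t)$.
3. Draw $v_t^i\sim N(0,R)$ and form the residuals $x_t^i-\hat m_1(x_t^i+v_t^i)$.
4. Add $\hat\mu_t$ to each residual, apply $A$, and add $w_t^i\sim N(0,Q)$ to obtain $x_{t+1}^i$.

Let $\hat m_2(y)$ be the covariance under the same weights. The second order NLEAF multiplies the $i$th residual by $\hat m_2(Y_t)^{1/2}\hat m_2(x_t^i+v_t^i)^{-1/2}$ before step 4. It is almost surely well defined when $n>p$.

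### 2.3 Anomalies and corrections

Put $\hat\mu_0=0$ and define the anomalies $z_t^i=x_t^i-A\hat\mu_{t-1}$. Let

$$M_t(y)=\sum_iW_i(y)z_t^i,\qquad W_i(y)\propto e^{-|y-z_t^i|_R^2/2},\qquad\sum_iW_i(y)=1.$$

For both orders, the error $e_t=\mu_t-\hat\mu_t$ satisfies

$$e_t=Ae_{t-1}+K\nu_t-r_t,\qquad r_t=M_t(Ae_{t-1}+\nu_t). \tag{2}$$

The correction $r_t$ lies in the convex hull of the anomalies. For the first order filter,

$$z_{t+1}^i=A\{z_t^i-M_t(y_t^i)\}+w_t^i,\qquad y_t^i=z_t^i+v_t^i. \tag{3}$$

Thus its anomalies are independent of the data. The ensemble does not widen when the filter is in error.

## 3 The lifetime of the NLEAF

In this section the model is fixed and unstable. Let $\mathcal U$ be the real invariant subspace of $A^T$ belonging to the eigenvalues of modulus greater than one. Fix $\lambda>1$ smaller than all these moduli. For $u\in\mathcal U$, put $u_s=(A^T|_{\mathcal U})^{-s}u$, so that $|u_s|=o(\lambda^{-s})$. Define the *lifetime*

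$$\tau_n=\inf\{T\ge1:\ |e_t|\ge n\lambda^{t-T}\text{ for all }t\ge T\}.$$

### 3.1 Divergence

**Theorem 1.** *In every unstable model (1), $\tau_n<\infty$ almost surely. This holds for the first order NLEAF with any $n\ge1$ and for the second order NLEAF with any $n>p$. It remains true if the residuals are multiplied by a fixed inflation factor.*

For the rest of the paper we consider the first order filter. Define

$$\gamma=\min_{u\in\mathcal U\setminus\{0\}}\frac{\big(\sum_{s\ge0}\sqrt{u_s^TPu_s}\big)^2}{\sum_{s\ge0}u_s^TKSK^Tu_s}. \tag{4}$$

The ratio has a simple interpretation. The ensemble typically extends a distance $L\sqrt{u^TPu}$ in direction $u$. The numerator therefore measures the largest error that all future corrections together can cancel. The denominator is the variance of the innovations that they have to cancel.

**Theorem 2.** *In every unstable model (1), for each $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$:*

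*(a) $\Pr(\tau_n\le T)\ge\min\{Tn^{-\gamma-\delta},1-\delta\}$ for all $T\ge\log^2n$;*

*(b) $\Pr(\max_{t\le T}|e_t|>n^{-c})\le Tn^{-1+\delta}$ for all $T\ge1$.*

The consistency of the mean in [9, Corollary 2] thus extends to $n^{1-\delta}$ steps. It cannot extend to $n^{\gamma+\delta}$ steps, even on time average.

### 3.2 The exact exponent

For $p=1$ and $A=a$, formula (4) becomes

$$\gamma=\frac{|a|+1}{|a|-1}\cdot\frac1K .$$

**Theorem 3.** *Let $p=1$ and $|a|>1$. Put $\gamma_-=\gamma$ if $K\ge0.99$, and $\gamma_-=\gamma K^2/(2-K)^2$ otherwise. For each $\delta>0$, all large $n$ and all $T\ge1$,*

$$\Pr\Big(\max_{t\le T}|e_t|>\frac{\sqrt{2P\log n}}{|a|-1}\Big)\le Tn^{-\gamma_-+\delta}.$$

*Consequently, if $K\ge0.99$, then $\log\tau_n/\log n\to\gamma$ in probability.*

Since $K>1-a^{-2}$ and $K\ge Q/(Q+R)$, the exponent is exact whenever $|a|\ge10$ or $R\le Q/99$. For example, if $a=10$ the lifetime exponent lies between $1.22$ and $1.24$ at all noise levels. If $a=2$ it tends to $3$ as $R\to0$, so very accurate observations do not prevent divergence.

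## 4 Localization in high dimension

Let the coordinates lie on the ring $\mathbb Z/p\mathbb Z$, as in the Lorenz 96 experiments of [9]. Let $Q$ and $R$ be fixed positive multiples of the identity. Let

$$(Ax)(j)=\sum_ha_hx(j+h),\qquad \hat a(\omega)=\sum_ha_he^{\mathrm ih\omega},$$

with finitely many real coefficients $a_h$ that do not depend on $p$.

The localized NLEAF of [9] performs the first order update in each of a family of windows, using the observations in that window. Each coordinate is then a convex combination of its updates. We allow any overlapping windows and any predetermined combination coefficients.

**Theorem 4.** *Suppose $1<\lambda<\max_\omega|\hat a(\omega)|$ and the window sizes are bounded independently of $p$. There is $c>0$ such that, for all large $p$ and all $n\le p^c$, with probability at least $1-p^{-c}$,*

$$\max_j|\hat\mu_t(j)-X_t(j)|\ge\lambda^t\qquad\text{for all }t\ge2.$$

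On this event the root mean squared error is at least $\lambda^t/\sqrt p$, so it explodes after $O(\log p)$ cycles. In particular, no ensemble size that is polylogarithmic in $p$ suffices. For uncoupled sites we can identify the threshold.

**Corollary 5.** *Let $A=aI$ with $|a|>1$, let each window be a single site, and suppose the scalar gain is at least $0.99$. Let $n\to\infty$ with $T\ge\log^2n$, and fix $\delta>0$. The following hold with probability tending to one.*

*(a) If $pT\le n^{\gamma-\delta}$, every site stays within $O(\sqrt{\log n})$ of its Kalman mean up to time $T$.*

*(b) If $pT\ge n^{\gamma+\delta}$, some site has lifetime at most $T$.*

## 5 Conclusion

Replacing the linear regression of the EnKF by importance sampling limits the size of the correction. Under the unstable models studied here, this makes the lifetime finite. For the first order filter, the ensemble must grow as a power of the horizon and, under localization, as a power of the dimension.

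Some questions remain. We have not determined the exact exponent for $K<0.99$ or for general matrices, and the constant $0.99$ is not optimized. For the second order filter we prove divergence but give no rate for the lifetime. Our proofs also rely on complete observation of the state.

## A Proofs

### A.1 A bound on the residuals

Fix an ensemble, a point $y$ and an index $j$. Take logarithms in $W_i\le W_i/W_j$ and average with weights $W_i$. This gives

$$\sum_iW_i|y-z^i|_R^2\le|y-z^j|_R^2+2\sum_iW_i\log(1/W_i). \tag{5}$$

The last term is at most $L^2$. By Jensen's inequality,

$$|z^j-M(z^j+v)|_R\le2|v|_R+L. \tag{6}$$

Put $D_t=\max_i|z_t^i|_P$. For the first order filter, (3) and (6) give $ED_t^2\le C(1+L^2)$ for all $t$.

For $u\in\mathcal U$, iterating (2) gives

$$u_s^Te_{t+s}=u^TAe_{t-1}+\sum_{h=0}^su_h^T(K\nu_{t+h}-r_{t+h}). \tag{7}$$

### A.2 Proof of Theorem 1

Let $\mathcal G_t$ be generated by the observations before time $t$ and the forecast ensembles up to time $t$. It is independent of $\nu_t$. We first show that, with constants depending on $n$,

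$$E(D_{t+1}\mid\mathcal G_t,\nu_t)\le C_n(1+D_t),\qquad E(D_{t+1}\mid\mathcal G_t)\le D_t/2+C_n. \tag{8}$$

For the first order filter this follows from (6).

For the second order filter, let $\xi_i$ be the $i$th residual multiplied by $\hat m_2(x_t^i+v_t^i)^{-1/2}$. Integrating over the synthetic observation and using the definition of $\hat m_2$ gives $\sum_iE(\xi_i\xi_i^T\mid\mathcal G_t,\nu_t)=nI$. Hence

$$E(D_{t+1}^2\mid\mathcal G_t,\nu_t)\le C_n\{1+\operatorname{tr}\hat m_2(Y_t)\}.$$

The trace is at most $CD_t^2$, which proves the first bound. The Jacobian of $\hat m_1$ is $\hat m_2R^{-1}$, so Gaussian integration by parts gives

$$E(\hat m_2(Y_t)\mid\mathcal G_t)=E(r_t\nu_t^T\mid\mathcal G_t)S^{-1}R.$$

This has trace at most $CD_t$. Thus $E(D_{t+1}\mid\mathcal G_t)\le C_n\sqrt{1+D_t}$, which implies the second bound. Inflation changes only the constants.

By (8), $\sup_tED_t<\infty$. So by (7), the linear functional $Z(u)=\lim_tu_t^Te_t$ on $\mathcal U$ exists almost surely. Fix $u\ne0$. By (7) and (8),

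$$Z((A^T)^tu)=u^TAe_{t-1}+u^TK\nu_t+\mathrm{Rem},\qquad E(|\mathrm{Rem}|\mid\mathcal G_t,\nu_t)\le C_n'(1+D_t).$$

Markov's inequality and the symmetry of $\nu_t$ now give

$$\Pr(Z\ne0\mid\mathcal G_t)\ge\tfrac12\Pr\big(u^TK\nu_t>2C_n'(1+D_t)\mid\mathcal G_t\big).$$

By Fatou's lemma, $\liminf D_t<\infty$ almost surely, so the right side does not tend to zero. Lévy's zero-one law yields $Z\neq0$ almost surely. Since $|u_t|=o(\lambda^{-t})$ for every $u\in\mathcal U$, we get $\lambda^{-t}|e_t|\to\infty$, and hence $\tau_n<\infty$. ∎

### A.3 The ensemble over polynomial times

The first order filter commutes with invertible linear changes of coordinates. We may therefore assume $S=I$, so that $P=K$ and $R=I-K$. Let $\rho^2<1$ be the largest eigenvalue of $K$, and put $B=A(I-K)$. Since $P=BPB^T+AKRK^TA^T+Q$, there is $\beta\in(0,1)$ with $|Bx|_P\le\beta|x|_P$. Also

$$|x|\le\rho|x|_P,\qquad|Kx|_P\le\rho|x|,\qquad|x|\le|x|_R.$$

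Define ideal particles, driven by the same noise, by

$$\zeta_1^i=z_1^i,\qquad\nu_t^i=\zeta_t^i+v_t^i,\qquad\zeta_{t+1}^i=A(\zeta_t^i-K\nu_t^i)+w_t^i.$$

These are independent copies of the forecast errors and innovations of the Kalman filter. In particular, $\zeta_t^i\sim N(0,P)$, $\nu_t^i\sim N(0,I)$, and the pair $(\zeta_t^i,\nu_t^i)$ is independent of $(\nu_s^i)_{s<t}$.

Put $\Delta_t^i=z_t^i-\zeta_t^i$ and $G_t(y)=M_t(y)-Ky$. Then

$$\Delta_{t+1}^i=B\Delta_t^i-AG_t(y_t^i),\qquad y_t^i=\nu_t^i+\Delta_t^i. \tag{9}$$

Finally, let

$$\Phi(y,z)=|y|^2-|y-z|_R^2=|z|_P^2-|z-Ky|_{KR}^2,\qquad\ell(y,z)=\frac{e^{\Phi(y,z)/2}}{\sqrt{\det R}}.$$

Thus $\ell(y,\cdot)$ is the density of $N(Ky,KR)$ with respect to $N(0,P)$, and $W_i(y)\propto\ell(y,z^i)$.

**Proposition 6.** *Fix $N\ge2$ and a sufficiently small $\kappa>0$. Put $\sigma=\kappa^2/8$ and $\theta=C_0\sqrt\kappa$, where $C_0$ depends only on the model. There is $c>0$ such that, for large $n$ and $\eta=n^{-c}$, the following hold for all $t\le n^N$ on an event $\Omega$ of probability at least $1-n^{-N}$.*

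*(P1) $\Delta_t^i=O(\eta)$ for all but at most $n^{3\sigma}$ particles.*

*(P2) For each $|y|\le(1-\kappa)L/\rho$ there is a set $H(y)$ of particles, all satisfying $\Phi(y,z_t^i)\ge(1-2\kappa^2)L^2$, such that, uniformly in $y$ and $t$,*

$$\frac1n\sum_{i\notin H(y)}\ell(y,z_t^i)=1+o(1),\qquad G_t(y)=\sum_{i\in H(y)}W_i(y)(z_t^i-Ky)+o(\eta).$$

*(P3) $|G_t(y)|\le\eta$ whenever $|y|^2\le(1-\sigma)L^2$.*

*Moreover, $\Pr(D_t>(1+\kappa+\theta)L)\to0$ uniformly in $t\le n^N$.*

The difficulty is that a badly updated particle can spoil the updates of others. We show that the number of such particles grows in a controlled way, and that they all recover within a bounded time.

*Proof.* We write $\tilde O$ for bounds up to powers of $\log n$, with constants that may depend on $N$ and $\kappa$. Put $k=\lceil\log^2n\rceil$ and $\mathcal B=\{y:|y|^2\le(1-2\sigma)L^2\}$. At time $t$, call particle $i$

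- *tagged* if $\nu_s^i\notin\mathcal B$ for some $s\in[t-k,t-1]$ with $s\ge1$;
- *wrong* if $|\Delta_t^i|_P>\theta L$;
- *exceptional* if $\max(|\zeta_t^i|_P,|\nu_t^i|)>(1+\kappa)L$, or if it is tagged and $\max(|\zeta_t^i|,|\nu_t^i|)>\kappa L$.

A time is *clean* if no particle is exceptional. Let $\Omega$ be the intersection of the following four events, imposed at all times up to $n^N+k$. Each fails with probability $o(n^{-N})$.

**(E1)** All of $|\zeta_t^i|_P$, $|z_t^i|_P$ and $|\nu_t^i|$ are at most $C_1L$. The averages over $i$ of $\zeta_t^i$ and of $z_t^i$ are $\tilde O(n^{-1/2})$.

The first statement follows from (6), for a large constant $C_1$. Given the current ensemble, the residuals in (3) are independent and, by (6), sub-Gaussian with norm $O(L)$. Their means sum to a constant multiple of

$$\int\sum_ie^{-|y-z^i|_R^2/2}\{z^i-M(y)\}\,dy=0.$$

Hoeffding's inequality gives the second statement.

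**(E2)** There is a constant $m_1$ with two properties in each interval of $k$ times. At most $m_1$ particles are ever exceptional. Each particle has $\max(|\zeta_s^i|,|\nu_s^i|)>\kappa L$ at no more than $m_1$ times.

A given particle is exceptional somewhere in the interval with probability

$$\tilde O\big(n^{-(1+\kappa)^2}+n^{-1+2\sigma-\kappa^2}\big)\le n^{-1-\kappa^2/2}. \tag{10}$$

By independence, the probability of $m$ such particles is at most $n^{-m\kappa^2/2}$. For the second property, the process $(\zeta_s^i,\nu_s^i)$ has summable covariances. Its covariance matrix at any $m$ distinct times therefore has norm bounded independently of $m$. The probability that it is large at all these times is $O(n^{-c'm\kappa^2})$, with $c'>0$ independent of $m$. Union bounds give both properties for large $m_1$.

For small $\kappa$, (E2) leaves at most $m_1^2$ unclean times in each interval. Choose $m_2$ with $2C_1\beta^{m_2}\le\theta/2$, and set

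$$m_0=(m_1^2+1)(m_2+1),\qquad\alpha_m=4^{m-m_0}\sigma/2\quad(0\le m\le m_0),\qquad c=\min\Big\{\frac{\alpha_0}2,\frac{\kappa^2}{2p+4}\Big\}.$$

**(E3)** For $\alpha=2\sigma$ and for each $\alpha=3\alpha_m$, at most $\tilde O(n^\alpha)$ particles have $|\nu_t^i|^2>(1-\alpha)L^2$.

This is Chernoff's bound. It implies that at most $n^{3\sigma}$ particles are tagged.

**(E4)** Partition $\mathcal B$ into $\tilde O(\eta^{-p})$ cells of diameter at most $\eta$. Put $\ell^\circ=\ell\,\mathbf 1\{\Phi\le(1-\kappa^2)L^2\}$, and let $Z_y\sim N(Ky,KR)$ and $\nu\sim N(0,I)$. For every $y\in n^{-1}\mathbb Z^p$ with $|y|\le(1-\kappa)L/\rho$, every monomial $f$ of degree at most two, every cell $\mathcal C$ and every $s<t$,

$$\frac1n\sum_i\ell^\circ(y,\zeta_t^i)f(\zeta_t^i)\mathbf 1\{\nu_s^i\in\mathcal C\}=Ef(Z_y)\Pr(\nu\in\mathcal C)+\tilde O(\eta^{p+2}).$$

The same holds without the restriction to a cell. Also, the empirical frequency of each cell is within $\tilde O(\eta^{p+2})$ of its probability.

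To verify this, discard the negligible event $|\zeta_t^i|>\log n$. The summands are then i.i.d., with size and variance $\tilde O(n^{1-\kappa^2})$. Bernstein's inequality bounds the deviation by $\tilde O(n^{-\kappa^2/2})$, and $n^{-\kappa^2/2}\le\eta^{p+2}$. The mean factors because $\zeta_t^i$ and $\nu_s^i$ are independent. For the truncation bias, $\Phi(y,Z_y)>(1-\kappa^2)L^2$ forces $|Z_y|_P>(1-\kappa^2)L$, while $|Ky|_P\le(1-\kappa)L$. Since $KR\le P$, this has probability $\tilde O(n^{-(\kappa-\kappa^2)^2})$, which is small enough.

We now work on $\Omega$. We prove (P1)–(P3) by induction on $t$, together with:

*(P4) If the latest time up to $t$ with no wrong particle is $t-m$, then $m\le m_0$, and at most $n^{\alpha_m}$ particles are wrong at time $t$.*

This holds at $t=1$. Assume (P1)–(P3) before time $t$ and (P4) up to time $t$.

**Step 1: untagged particles.** Let $i$ be untagged, and put $t_0=\max(1,t-\lfloor k/2\rfloor)$. We show that $\Delta_s^i=O(\eta)$ for $t_0\le s\le t$, which gives (P1).

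Whenever $y_s^i$ is in the ball of (P3), equation (9) gives

$$|\Delta_{s+1}^i|_P\le\beta|\Delta_s^i|_P+C\eta. \tag{11}$$

So a bound $O(\eta)$ persists as long as $\nu_s^i\in\mathcal B$. For $t\le k+1$ this suffices, because $\Delta_1^i=0$.

Otherwise, by (E2), the interval $[t-k,t_0]$ contains a run of length proportional to $k$ on which $|\nu_s^i|\le\kappa L$. By (P4), the particle is not wrong at one of the first $m_0+1$ times of the run. From then on $|y_s^i|\le(\kappa+\theta)L$, and (11) applies throughout the run. At its end $\Delta_s^i=O(\eta)$, and this persists up to time $t$.

**Step 2: proof of (P2).** The second derivatives of $G_s$ are third central moments of the weighted ensemble, up to factors of $R^{-1}$. They are therefore $\tilde O(1)$. For $s<t$, (P3) and Taylor's formula with step $\sqrt\eta$ then give $\nabla G_s=\tilde O(\sqrt\eta)$ within distance one of $\mathcal B$.

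Choose a point $\nu_{\mathcal C}$ in each cell. Define $F_s=-B^{t-1-s}AG_s(\nu_{\mathcal C})$ on $\mathcal C$, and $F_s=0$ outside $\mathcal B$. Put

$$\hat\Delta^i=\sum_{s=t_0}^{t-1}F_s(\nu_s^i)=O(\eta),\qquad\bar F=\sum_{s=t_0}^{t-1}\sum_{\mathcal C}\Pr(\nu\in\mathcal C)F_s(\nu_{\mathcal C}).$$

Iterating (9) and using Step 1 gives $\Delta_t^i=\hat\Delta^i+\tilde O(\eta^{3/2})$ for untagged $i$. By (E1), the average of all the $\hat\Delta^i$ is then $\tilde O(\eta^{3/2})$. By (E4), this average equals $\bar F+\tilde O(\eta^2)$. Hence $\bar F=\tilde O(\eta^{3/2})$.

First let $y$ be a grid point. Let $H(y)$ consist of the untagged $i$ with $\Phi(y,\zeta_t^i)>(1-\kappa^2)L^2$ and the tagged $i$ with $\Phi(y,z_t^i)>(1-\kappa^2)L^2$. We drop the time index. For untagged $i$, Taylor's formula gives

$$\ell(y,z^i)(z^i-Ky)=\ell(y,\zeta^i)\big\{\zeta^i-Ky+J(\zeta^i)\hat\Delta^i+\tilde O(\eta^{3/2})\big\},$$

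where $J(\zeta)=I+(\zeta-Ky)(y-\zeta)^TR^{-1}$.

Tagged particles contribute $\tilde O(n^{3\sigma-\kappa^2})=\tilde O(\eta^2)$ to either sum below. Applying (E4) cell by cell, we obtain

$$\begin{aligned}\frac1n\sum_{i\notin H(y)}\ell(y,z^i)(z^i-Ky)&=\frac1n\sum_{i=1}^n\ell^\circ(y,\zeta^i)\{\zeta^i-Ky+J(\zeta^i)\hat\Delta^i\}+\tilde O(\eta^{3/2})\\&=EJ(Z_y)\,\bar F+\tilde O(\eta^{3/2})=o(\eta).\end{aligned}$$

In the same way, $n^{-1}\sum_{i\notin H(y)}\ell(y,z^i)=1+\tilde O(\eta)$.

For general $y$, use the set $H$ of a grid point within distance $\sqrt p/n$. This changes each $\ell$ by a factor $1+\tilde O(1/n)$. Every member of $H$ satisfies $\Phi(y,z^i)\ge(1-\kappa^2)L^2-o(1)$, and (P2) follows.

**Step 3: proof of (P3).** Suppose $|y|\le(1+2\kappa)L$ and $i\in H(y)$. The lower bound on $\Phi$ implies

$$|z^i-y|\le3\sqrt\kappa L,\qquad|z^i|\ge(1-4\sqrt\kappa)L. \tag{12}$$

A particle that is neither wrong nor exceptional has $|z^i|\le\rho(1+\kappa+\theta)L$. For small $\kappa$, every member of $H(y)$ is therefore wrong or exceptional. With $m$ as in (P4), $H(y)$ has at most $n^{\alpha_m}+m_1$ members.

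If $|y|^2\le(1-2\alpha_m)L^2$, then (P2) and $\Phi\le|y|^2$ give $W_i(y)\le Cn^{-2\alpha_m}$. Hence

$$|G_t(y)|\le\tilde O(n^{-\alpha_m})+o(\eta)\le\eta\qquad\text{for }|y|^2\le(1-2\alpha_m)L^2. \tag{13}$$

Since $2\alpha_m\le\sigma$, this includes (P3).

**Step 4: proof of (P4) at time $t+1$.** Consider a particle that is neither wrong nor exceptional and has $|\nu_t^j|^2\le(1-3\alpha_m)L^2$. Its $y_t^j$ lies in the ball of (13): use Step 1 if it is untagged, and $|y_t^j|\le(\kappa+\theta)L$ if it is tagged. So it is not wrong at time $t+1$. By (E3), at most $n^{4\alpha_m}$ particles are wrong at time $t+1$.

It remains to bound the time between recoveries. Put $\Gamma_t=\max_i|\Delta_t^i|_P/L$. We claim that at a clean time

$$\Gamma_{t+1}\le\beta\Gamma_t+C_*\sqrt\kappa, \tag{14}$$

where $C_*$, like the implied constants below, depends only on the model. There are three cases for a particle $j$.

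*Case 1: $j$ is untagged.* Then $\Delta_t^j=o(1)$ and $|y^j|\le(1+2\kappa)L$. Each $i\in H(y^j)$ is wrong, hence tagged, and so has $|\zeta^i|\le\kappa L$. By (12), $z^i-Ky^j=(I-K)\Delta_t^i+O(\sqrt\kappa L)$. Therefore

$$\Delta_{t+1}^j=-\sum_{i\in H(y^j)}W_i(y^j)B\Delta_t^i+O(\sqrt\kappa L).$$

*Case 2: $j$ is tagged and $|y^j|\le(1+2\kappa)L$.* Now $y^j=\Delta_t^j+O(\kappa L)$. Let $W\in[0,1]$ be the total weight of $H(y^j)$. By (12),

$$\Delta_{t+1}^j=(1-W)B\Delta_t^j+O(\sqrt\kappa L).$$

*Case 3: $j$ is tagged and $|y^j|>(1+2\kappa)L$.* Write $g(x)=e^{-|x|_R^2/2}$. Let $y'$ be the projection of $y^j$, in the norm $|\cdot|_R$, onto the Euclidean ball of radius $(1+2\kappa)L$. All untagged particles lie in this ball, and none belongs to $H(y')$. Thus (P2) gives

$$\sum_{i\text{ untagged}}g(y^j-z^i)\le\sum_{i\text{ untagged}}g(y'-z^i)\le2n^{-4\kappa}.$$

Tagged particles farther than $\sqrt\kappa L$ from $y^j$ contribute at most $n^{3\sigma-\kappa}$ to $\sum_ig(y^j-z^i)$. Particle $j$ itself contributes at least $n^{-C\kappa^2}$, because $|v^j|\le2\kappa L$. Hence $M_t(y^j)=y^j+O(\sqrt\kappa L)$, and $\Delta_{t+1}^j=O(\sqrt\kappa L)$.

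This proves (14). Take $C_0=2C_*/(1-\beta)$. Since $\Gamma\le2C_1$, any $m_2$ consecutive clean times are followed by a time with no wrong particle. By (E2), any $m_0$ consecutive times contain such a run. This gives (P4) and completes the induction.

Finally, by (10), all times in $[\max(1,t-m_2),t]$ are clean with probability $1-o(1)$. On this event and $\Omega$ we have $\Gamma_t\le\theta$, and so $D_t\le(1+\kappa+\theta)L$. ∎

### A.4 Proof of Theorem 2

(a) We may assume $T\le n^{\gamma+\delta}+1$. Apply Proposition 6 with $N>\gamma+2$. Let $u$ attain the minimum in (4), and put

$$h=\sum_{s\ge0}|P^{1/2}u_s|,\qquad\Xi_t=\sum_{s\ge0}|P^{1/2}u_s|D_{t+s}.$$

The variable $\Xi_t$ bounds the total contribution of the corrections to (7). Call $t$ *favorable* if $\Xi_t\le(1+2\kappa+\theta)hL$.

By Proposition 6 and $ED_t^2\le CL^2$, the expectation of $(D_t/L-1-\kappa-\theta)_+$ is $o(1)$ uniformly for $t\le n^N$, and it is bounded for all $t$. So each $t\le T$ is favorable with probability $1-o(1)$, uniformly.

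Place $J=\lfloor T/(2m)\rfloor$ disjoint blocks of length $m=\lceil\log n\rceil$ in $[1,T/2]$. By Markov's inequality, with probability $1-o(1)$ at least half of them begin at favorable times. Condition on all the anomalies. By (3), the innovations are still i.i.d.

Call the block beginning at $t$ *successful* if

$$\operatorname{sign}(u^TAe_{t-1})\sum_{s<m}u_s^TK\nu_{t+s}>(1+3\kappa+\theta)hL,$$

where $\operatorname{sign}0=1$. Given the past, this has a fixed probability

$$\pi_n=n^{-(1+3\kappa+\theta)^2\gamma+o(1)}\ge n^{-\gamma-\delta/2}$$

when $\kappa$ is small.

After the first favorable successful block, the remaining innovations are independent of the past. So $\sum_{s\ge m}|u_s^TK\nu_{t+s}|\le1$ with probability $1-o(1)$. Equation (7) then gives $|u_s^Te_{t+s}|\ge\kappa hL-1$ for all $s\ge m$. Since $t\le T/2$ and $T\ge\log^2n$, this implies $\tau_n\le T$. Therefore

$$\Pr(\tau_n\le T)\ge(1-o(1))(1-e^{-J\pi_n/2}),$$

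which proves (a).

(b) We may assume $T\le n$. By (2), $d_t=Ae_{t-1}$ satisfies $d_1=0$ and

$$d_{t+1}=Bd_t-AG_t(\nu_t+d_t),\qquad e_t=(I-K)d_t-G_t(\nu_t+d_t).$$

If $\Omega$ occurs and $\nu_1,\dots,\nu_T\in\mathcal B$, then (P3) and induction give $d_t,e_t=O(\eta)$ for all $t\le T$. The excluded event has probability at most $n^{-N}+T\,\tilde O(n^{-1+2\sigma})$. Take $\kappa$ small and decrease $c$. ∎

### A.5 Proof of Theorem 3

Multiplying all variables at time $t$ by $(-1)^t$ if necessary, assume $a>1$. With $S=1$,

$$P=K=\rho^2,\qquad R=1-K,\qquad Q=K(1-a^2R)>0,\qquad b:=aR<\sqrt R.$$

We may assume $T\le n^\gamma$, and we take $N>\gamma+2$. In this proof **positions, noises, innovations and values of $M_t$ are measured in units of $L$**. The symbol $\varepsilon$ denotes errors that can be made arbitrarily small by choosing $\kappa$ small and then $n$ large.

**Step 1: the shape of the correction.** Put $\pi(z)=n^{-(1-z^2/K)_+}$. We have $\pi\le1$ and $E\pi(\zeta_t^i)=O(L/n)$. Chernoff's bound and (P1) show that, outside a further event of probability $O(n^{-N})$,

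$$\sum_i\pi(z_t^i)\le n^{4\sigma}\qquad\text{for all }t\le n^N. \tag{15}$$

Likewise, we may assume that at each of these times there is a particle within $2\kappa$ of each of $\pm\rho$. Indeed, the expected number of ideal particles in $[(1-\kappa)\rho,\rho]$ is $n^{2\kappa-\kappa^2+o(1)}$, which is much larger than $n^{3\sigma}$.

For $y\ge0$ we then have the following bounds, and symmetric ones hold for $y\le0$:

$$\begin{aligned}&|M(y)-Ky|\le\varepsilon&&\text{if }y\le1-\kappa,\\&\min(Ky,\rho)-\varepsilon\le M(y)\le2y-\rho+\varepsilon&&\text{if }y>1-\kappa.\end{aligned} \tag{16}$$

The first line holds because $H(y)$ is empty.

For the lower bound in the second line, first let $y\le(1-\kappa)/\rho$. The inequality on $\Phi$ in (P2) defines an interval centered at $y$ that does not contain $Ky$. So every member of $H(y)$ exceeds $Ky$, and $M(y)\ge Ky-o(1)$. For larger $y$, use that $M$ is increasing.

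For the upper bound, (15) shows that at most $n^{4\sigma}$ particles exceed $2y-\rho+2\kappa+\sqrt\kappa$. Each has weight at most $n^{-\kappa}$, by comparison with the particle near $\rho$. By (E1) their total contribution is $o(1)$.

**Step 2: the extreme particles.** Put

$$\Theta(y,z)=(y-z)^2/R-(1-z^2/K)_+.$$

If $|z|\ge\rho$ or $|y|\ge1-\kappa$, then

$$|y-z|\le R+\sqrt{R\{\Theta(y,z)+2\kappa\}}. \tag{17}$$

This is clear for $|z|\ge\rho$. For $|z|<\rho$ we have $\Theta=y^2-1+(z-Ky)^2/(KR)$, and

$$|y-z|\le R+R\sqrt{y^2-1+2\kappa}+|z-Ky|.$$

Cauchy–Schwarz and $R^2+KR=R$ then give (17).

Gibbs' inequality bounds the entropy in (5) by $\sum_iW_i\log(1/\pi(z^i))+\log\sum_i\pi(z^i)$. With (15), this gives

$$\sum_iW_i\Theta(y,z^i)\le(y-z^j)^2/R+4\sigma.$$

Use (17) and Jensen's inequality when $|y|\ge1-\kappa$, and (16) otherwise. For all $y$ and $j$ we obtain

$$|M(y)-y|\le R+|y-z^j|+\varepsilon. \tag{18}$$

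Let $\Lambda_j=\Theta(y_t^j,z_t^j)+(w_t^j)^2/Q$. If $|z_t^j|<\rho$ and $|y_t^j|<1-\kappa$, then $z_{t+1}^j$ is within $\varepsilon$ of $a(z_t^j-Ky_t^j)+w_t^j$. Cauchy–Schwarz and $a^2KR+Q=K$ give

$$|z_{t+1}^j|\le\rho\sqrt{1+\Lambda_j}+\varepsilon.$$

In the remaining cases, (18), (17) and $4a^2R+Q\le4$ give

$$|z_{t+1}^j|\le b+2a|v_t^j|+|w_t^j|+\varepsilon\le3b+2\sqrt{\Lambda_j+2\kappa}+\varepsilon.$$

Define $\chi_{t+1}=(\max_j\Lambda_j-4\sigma)_+$ if the inequality in (15) holds at time $t$, and $\chi_{t+1}=0$ otherwise. Put $\chi_1=(\max_j(z_1^j)^2/K-1)_+$. We have shown that

$$|M_t(y)|\le\max_j|z_t^j|\le f(\chi_t)+\varepsilon,\qquad f(\chi)=\max\{\rho\sqrt{1+\chi},\ 3b+2\sqrt\chi\}. \tag{19}$$

Condition on the ensemble history up to the forecast at time $t$. The chi-square tail with two degrees of freedom gives $\Pr(\Lambda_j>x)=n^{-x}\pi(z_t^j)$ for $x\ge0$. Thus $\chi_{t+1}$ has conditional tail at most $n^{-x}$. The same tail bound holds for $\chi_1$.

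**Step 3: a Lyapunov inequality.** Put

$$d_*=\frac{a\rho}{a-1},\qquad\psi(x)=1-(1-x)_+^2,\qquad U(x)=\gamma\psi(x/d_*).$$

Write $d=d_t$, $\nu=\nu_t$, $\chi=\chi_t$, $y=d+\nu$ and $M=M_t(y)$. The next value of $d$ is $d'=a(d+K\nu-M)$. Define

$$\xi=\sqrt{\nu^2+\chi}\quad\text{if }K\ge0.99,\qquad\xi=(1+R)|\nu|/K\quad\text{otherwise}.$$

Fix $\iota\in(0,1)$. We claim that there is $q<1$, independent of $\kappa$, such that

$$U(|d'|)\le qU(x)+(1+\iota)\xi^2+\varepsilon\qquad\text{whenever }x:=|d|\le(1-\iota)d_*. \tag{20}$$

The claim is trivial if $\xi^2\ge\gamma$. Otherwise the variables that enter it range over a compact set. By continuity, it suffices to derive it from (16) and (19) with $\kappa=\varepsilon=0$. By symmetry take $y\ge0$. Then either $M=Ky$, or $y\ge1$ and $\min(Ky,\rho)\le M\le2y-\rho$.

We begin with two bounds on $U$. First, $U(bx)\le b(2-b)U(x)$, and $b(2-b)<1$.

Second, suppose $x'=a(x+K\xi-\rho)\ge0$. We have $d_*-x=(d_*-x')/a+K\xi$ and $K^2\gamma/d_*^2=1-a^{-2}$. Hence

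$$\sqrt{\gamma-U(x)}\le a^{-1}\sqrt{\gamma-U(x')}+\sqrt{1-a^{-2}}\,\xi.$$

By Cauchy–Schwarz, for some $c_1>0$ depending on $a$ and $\iota$,

$$(1+c_1)\{\gamma-U(x)\}\le\gamma-U(x')+(1+\iota)\xi^2.$$

Since $\gamma-U(x)\ge\iota^2U(x)$, we obtain $U(x')\le(1-c_1\iota^2)U(x)+(1+\iota)\xi^2$.

So (20) holds whenever $|d'|\le\max(bx,x')$, whatever the sign of $x'$. If $M=Ky$, then $d'=bd$ and we are done. In the other case $d'\le\max(bx,x')$, and

$$-d'/a=M-y+R\nu\le x+(1+R)\nu-\rho. \tag{21}$$

For $K<0.99$, this gives $-d'\le x'$, as required.

It remains to treat $R\le0.01$ and $-d'>\max(x',0)$. By (21), $\nu>0$ and $K\xi<(1+R)\nu$, so that

$$\chi<4R\nu^2/K^2.$$

By (19), $-d'/a\le f(\chi)+x-K\nu$. Comparing this with $-d'>x'$ gives

$$2K\nu<f(\chi)+\rho\le2+2\sqrt\chi<2+0.405\,\nu.$$

Hence $\nu<1.27$ and $\sqrt\chi<0.26$. Then $3b+2\sqrt\chi<0.82<\rho$, so $f(\chi)\le\rho+\chi/2$. Consequently

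$$M-y\le\min\{f(\chi)-y,\ y-\rho\}\le\chi/4<1.65R.$$

It follows that $|d'|<3b$, and

$$U(|d'|)\le6b\gamma/d_*=6(a+1)R/\rho^3<0.7.$$

On the other hand, $1<d_*<\gamma$ and the concavity of $\psi$ give $U\ge\psi$. Since $x+\nu\ge y\ge1$, we have $U(x)+\nu^2\ge1$. Thus $U(|d'|)\le0.7\{U(x)+\nu^2\}$, and (20) is proved.

**Step 4: the exit time.** Choose $\kappa$ so that the error in (20) is at most $(1-q)\iota$. If $|d|$ first exceeds $(1-\iota)d_*$ at time $t+1$, iterating (20) gives

$$(1+\iota)\sum_{s\le t}q^{t-s}\xi_s^2\ge\gamma(1-\iota^2)-\iota. \tag{22}$$

The innovations are independent of the ensemble. Together with the conditional tail bound for $\chi_s$, this gives, for $0<\vartheta<1$,

$$E\,n^{\vartheta(\gamma_-/\gamma)\sum_{s\le t}q^{t-s}\xi_s^2}\le\prod_{h\ge0}(1-\vartheta q^h)^{-3/2}<\infty.$$

For small $\iota$ and $\vartheta$ close to one, Markov's inequality bounds the probability of (22) by $n^{-\gamma_-+\delta/2}$. Sum over $t\le T$ and add the $O(n^{-N})$ probability of the excluded events. Since $e_t=d_{t+1}/a$, this is the stated bound. The limit for $\tau_n$ follows by combining it with Theorem 2(a). ∎

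### A.6 Proofs of Theorem 4 and Corollary 5

We return to the original units. In the localized filter, each coordinate of a residual is a convex combination of local residuals. The anomalies are therefore again independent of the signal and the observations. The correction $r_t=\hat\mu_t-A\hat\mu_{t-1}$ satisfies

$$|r_t(j)|\le D_t(j):=\max_i|z_t^i(j)|.$$

Apply (6) in each window, and use $P\le ARA^T+Q$ at time one. This shows that $(D_t(j)-CL)_+$ has sub-Gaussian norm at most $C$, uniformly in $t,j,n,p$.

Choose $\lambda'\in(\lambda,\max|\hat a|)$. Let $\phi\ne0$ be a smooth, real, even, periodic function supported in $\{|\hat a|>\lambda'\}$. Let $u_s$ be the real sequence on $\mathbb Z$ with Fourier series $\phi\,\hat a^{-s}$. Then $A^Tu_s=u_{s-1}$, and two integrations by parts give

$$|u_s(j)|\le C\lambda^{-s}/(1+j^2).$$

Periodize these sequences modulo $p$, and let $u_s^{(j)}$ be their translates by $j$.

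Put $\tilde e_t=X_t-\hat\mu_t$, so that $\tilde e_{t+1}=A\tilde e_t+w_t-r_{t+1}$. As in (7), for all $s\ge0$,

$$\langle u_s^{(j)},\tilde e_{2+s}\rangle\ge\langle u_0^{(j)},w_1\rangle-\Xi^{(j)},$$

where

$$\Xi^{(j)}=|\langle u_0^{(j)},A\tilde e_1\rangle|+\sum_{h\ge1}|\langle u_h^{(j)},w_{1+h}\rangle|+\sum_{h\ge0}\sum_l|u_h^{(j)}(l)|D_{2+h}(l).$$

The family $(\Xi^{(j)})$ is independent of $w_1$. The triangle inequality for the sub-Gaussian norm gives $\Pr(\Xi^{(j)}>CL+x)\le2e^{-x^2/C}$.

Let $j^*$ maximize $\langle u_0^{(j)},w_1\rangle$. Since $u_0$ is non-zero and summable, for large $p$ a fixed fraction of its translates are pairwise separated in $\ell^2$ by a fixed distance. Sudakov's minoration and Gaussian concentration then give

$$\langle u_0^{(j^*)},w_1\rangle\ge2c_2\sqrt{\log p}$$

with probability at least $1-p^{-c_3}$, for some $c_2,c_3>0$.

By independence, $\Xi^{(j^*)}$ obeys the same tail bound as each $\Xi^{(j)}$. If $n\le p^c$ with $c$ small, it is at most $c_2\sqrt{\log p}$ outside an event whose probability is a negative power of $p$. Since $\|u_s^{(j)}\|_1\le C\lambda^{-s}$, we conclude that

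$$\|\tilde e_{2+s}\|_\infty\ge C^{-1}c_2\sqrt{\log p}\,\lambda^s\qquad\text{for all }s\ge0.$$

This proves Theorem 4.

In Corollary 5 the sites are independent copies of the scalar filter. Part (a) follows from Theorem 3 and a union bound. For part (b), apply Theorem 2(a) with any $\delta'<\min(\delta/2,1)$. The probability that no site is lost by time $T$ is at most $\max\{\exp(-n^{\delta/2}),\delta'\}$, and $\delta'$ is arbitrary. ∎
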